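# A Short Proof of Fenchel Duality for Top-k Multiclass SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual solvers for multiclass classification need a formula for the dual objective and a rule that turns a dual solution into a classifier. Lapin, Hein and Schiele derived both for their top-$k$ multiclass SVM, using a rank-one update of a pseudoinverse, the Fenchel duality theorem and its optimality conditions. We give a proof of their theorem that needs none of these. The dual objective is read off from one identity. The recovery rule and the absence of a duality gap follow together from one step of the method of multipliers, taken at a dual maximizer. No separation theorem, subdifferential calculus or biconjugation is used.

## 1 Introduction

With hundreds of similar classes, it is reasonable to let a classifier name $k$ candidates. The top-$k$ multiclass SVM of Lapin, Hein and Schiele [7] adapts the SVM of Crammer and Singer [3] to that setting. Like its successors [6, 8, 16], it is trained in the dual. The justification is Theorem 1 of [7], which gives the dual objective for a general class of convex losses and recovers the weights as $W=XA^\top$.

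How much convex analysis does this theorem require? The proof in [7] composes the loss with a singular matrix, splits the space along its kernel and computes a Moore–Penrose pseudoinverse. It then appeals to the Fenchel duality theorem and the associated optimality conditions [1]. Shorter accounts [15, 16] take strong duality and the recovery rule as known.

We propose a direct argument. Once each score vector is written as the ground truth score plus the differences from it, the Lagrangian splits into three independent parts, and minimizing them gives the dual objective. Next, one step of the classical method of multipliers [4, 11, 13] raises the dual objective by at least a sum of two squares. At a maximizer both squares vanish. One of them gives $W=XA^\top$, and the other closes the duality gap. The complete proof consists of Lemma 1 and Theorem 1 in § 3.1.

## 2 Regularized Loss in Multiclass Classification

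We keep the notation of [7]. The examples $x_1,\dots,x_n$ are the columns of $X\in\mathbb R^{d\times n}$ and have labels $y_i\in\{1,\dots,m\}$. The predictors $w_1,\dots,w_m$ are the columns of $W\in\mathbb R^{d\times m}$. The dual variables $a_i$ and the score vectors $s_i$ are the columns of $A,S\in\mathbb R^{m\times n}$. Matrices carry the Frobenius inner product and norm. We write $\mathbf 1$ for the vector of ones and $e_j$ for the $j$-th unit vector.

Each example has a convex loss $\phi_i:\mathbb R^m\to\mathbb R\cup\{+\infty\}$, with conjugate $\phi_i^*(b)=\sup_z\{\langle b,z\rangle-\phi_i(z)\}$. As usual, the losses are proper (finite somewhere) and closed (lower semicontinuous). Both properties are automatic for real-valued convex losses, such as those in [7]. Losses that are not closed are treated in § 3.2.

For $\lambda>0$, put
$$
g(S)=\frac1n\sum_{i=1}^n\phi_i\big(s_i-s_{y_i,i}\mathbf 1\big),\qquad f(W)=\frac\lambda2\|W\|^2 .
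$$
The primal objective is $P(W)=g(W^\top X)+f(W)$. Its Fenchel dual, scaled as in [7], is defined by $D(A)=-g^*(-\lambda A)-f^*(\lambda XA^\top)$. Writing out the two conjugates gives
$$
D(A)=\inf_{W,S}L_A(W,S),\qquad L_A(W,S)=g(S)+f(W)+\lambda\langle A,\,S-W^\top X\rangle . \tag{1}
$$
We call $S-W^\top X$ the **residual** of the pair $(W,S)$. If the residual is zero, then $L_A(W,S)=P(W)$.

## 3 Duality Framework

We first prove the theorem. We then discuss the closedness assumption and compare the argument with earlier ones.

### 3.1 Fenchel Duality from One Multiplier Step

The theorem is stated for losses with the following property.

**Definition 1** ([7]). A convex function $\phi$ is *$j$-compatible* if
$$
\sup\{\langle b,z\rangle-\phi(z)\mid z_j=0\}=\phi^*(b)\qquad\text{whenever } b_j=0 .
$$

Assume that each $\phi_i$ is $y_i$-compatible. Taking $b=0$ shows that $\phi_i$ is finite somewhere on the hyperplane $z_{y_i}=0$. Hence $g$ is proper, closed and convex, which is all that the next lemma uses.

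**Lemma 1.** *For every $A$ there is a pair $(W,S)$ with $g(S)<\infty$ that minimizes $L_{A+R}$, where $R=S-W^\top X$ is its own residual.*

*Proof.* Fix $S_0$ with $g(S_0)<\infty$. Being lower semicontinuous, $g$ is at least $g(S_0)-C$ on the closed unit ball around $S_0$, for some $C$. Outside that ball, convexity along rays gives $g(S)\ge g(S_0)-C\|S-S_0\|$. Since the quadratic form $\|W\|^2+\|S-W^\top X\|^2$ is positive definite, the lower semicontinuous function
$$
L_A(W,S)+\tfrac\lambda2\|S-W^\top X\|^2
$$
tends to $+\infty$ at infinity. It therefore attains a finite minimum at some $u=(W,S)$, with residual $R$.

Let $u'$ be any pair, with residual $R'$. Comparing $u$ with $u+\theta(u'-u)$ for $0<\theta<1$, and using convexity of $L_A$, we get
$$
0\le\theta\big[L_A(u')-L_A(u)+\lambda\langle R,R'-R\rangle\big]+\tfrac\lambda2\theta^2\|R'-R\|^2 .
$$
The bracket equals $L_{A+R}(u')-L_{A+R}(u)$. Dividing by $\theta$ and letting $\theta\to0$ shows that it is nonnegative. ∎

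We can now prove the main result.

**Theorem 1** ([7], Theorem 1). *Let each $\phi_i$ be $y_i$-compatible, let $\lambda>0$, and let $K=X^\top X$ have columns $K_i$.*

*(a) The Fenchel dual of*
$$
P(W)=\frac1n\sum_{i=1}^n\phi_i\big(W^\top x_i-\langle w_{y_i},x_i\rangle\mathbf 1\big)+\frac\lambda2\operatorname{tr}(W^\top W)
$$
*is*
$$
D(A)=-\frac1n\sum_{i=1}^n\phi_i^*\big(-\lambda n(a_i-a_{y_i,i}e_{y_i})\big)-\frac\lambda2\operatorname{tr}(AKA^\top)
$$
*if $\langle\mathbf 1,a_i\rangle=0$ for all $i$, and $D(A)=-\infty$ otherwise.*

*(b) If $A$ maximizes $D$, then $W=XA^\top$ is the unique minimizer of $P$. Moreover, $P(W)=D(A)$ and $W^\top x_i=AK_i$.*

*(c) If the losses are real-valued, then $D$ has a maximizer.*

*Proof.* (a) Every $s_i$ can be written uniquely as $z_i+t_i\mathbf 1$ with $z_{y_i,i}=0$ and $t_i\in\mathbb R$. Put $b_i=-\lambda n(a_i-a_{y_i,i}e_{y_i})$. Substituting in (1) and completing the square in $W$, we obtain
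$$
L_A(W,S)=\frac1n\sum_{i=1}^n\big(\phi_i(z_i)-\langle b_i,z_i\rangle\big)
+\lambda\sum_{i=1}^n t_i\langle\mathbf 1,a_i\rangle
+\frac\lambda2\|W-XA^\top\|^2-\frac\lambda2\operatorname{tr}(AKA^\top). \tag{2}
$$
The variables $z_i$, $t_i$ and $W$ are independent. The infimum of $\phi_i(z_i)-\langle b_i,z_i\rangle$ is $-\phi_i^*(b_i)$ by compatibility. The infimum of $t_i\langle\mathbf 1,a_i\rangle$ is $0$ if $\langle\mathbf 1,a_i\rangle=0$, and $-\infty$ otherwise. The infimum of the square is $0$. This proves (a).

(b) Since $W$ enters (2) only through the square, for all $A,W,S$ we have
$$
L_A(W,S)\ge D(A)+\tfrac\lambda2\|W-XA^\top\|^2 . \tag{3}
$$
Let $A$ maximize $D$, and take $W,S,R$ from Lemma 1. Then
$$
D(A)\;\ge\;D(A+R)\;=\;L_A(W,S)+\lambda\|R\|^2\;\ge\;D(A)+\tfrac\lambda2\|W-XA^\top\|^2+\lambda\|R\|^2 . \tag{4}
$$
As $L_A(W,S)$ is finite, so is $D(A)$, and both squares must vanish. Thus $W=XA^\top$, $R=0$ and $P(W)=L_A(W,S)=D(A)$. For any $W'$, inequality (3) at the pair $(W',W'^\top X)$ reads $P(W')\ge P(W)+\frac\lambda2\|W'-W\|^2$, so $W$ is the unique minimizer. Finally, $W^\top x_i=AX^\top x_i=AK_i$.

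(c) By (1), $D$ is an infimum of affine functions, hence upper semicontinuous. It is finite somewhere by Lemma 1. Taking $W=0$ and $S=-\operatorname{sign}(A)$ entrywise in (1) gives
$$
D(A)\le C-\lambda\sum_{j,i}|a_{j,i}|,
$$
where $C$ is the maximum of $g$ on the finite set $\{-1,0,1\}^{m\times n}$. So $D$ attains its maximum. ∎

Part (b) spells out that the relation $W=XA^\top$ in [7] refers to optimal solutions, and part (c) shows that they exist. The value of $D$ at infeasible points is printed as $+\infty$ in [7]. This is a misprint, as the proof there also yields $-\infty$.

### 3.2 Losses That Are Not Closed

No regularity assumption is stated in [7]. The duality theorem cited there ([1], Theorem 3.3.5) allows losses that take the value $+\infty$ and are not closed, under a constraint qualification. In our notation it reads:

**(Q)** For every matrix $E\in\mathbb R^{m\times n}$, some positive multiple of $E$ is the residual of a pair with $g(S)<\infty$.

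Our argument covers this case too, although no loss in [7] requires it. We use the elementary fact that the lower semicontinuous hull of a proper convex function on a Euclidean space is proper and convex ([12], Theorem 7.4).

**Proposition 1.** *Let the $\phi_i$ be proper, convex and $y_i$-compatible, but not necessarily closed. Then Theorem 1(a) holds. Under (Q), $D$ has a maximizer and $\max D=\inf P$. In addition, $W=XA^\top$ whenever $W$ minimizes $P$ and $A$ maximizes $D$.*

*Proof.* Closedness was not used for (a) or (3). Apply (Q) to the standard basis matrices and their negatives, and take convex combinations. This gives $\delta>0$ and $C$ such that every matrix of norm at most $\delta$ is the residual of a pair with $g(S)+f(W)\le C$. Hence $D(A)\le C-\lambda\delta\|A\|$.

Replacing $g$ in (1) by its lower semicontinuous hull $\bar g$ leaves $D$ unchanged, and Lemma 1 applies to $\bar g$. As in (c), $D$ has a maximizer. For any maximizer $A$, the chain (4) for $\bar g$ gives $\bar g(W^\top X)+f(W)=D(A)$, where $W=XA^\top$.

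Choose $S_l\to W^\top X$ with $g(S_l)\to\bar g(W^\top X)$, and fix $0<\theta<1$. For large $l$ there is a pair with $g+f\le C$ and residual $-\frac{1-\theta}{\theta}(S_l-W^\top X)$. Its convex combination with $(W,S_l)$, with weights $\theta$ and $1-\theta$, has residual zero. Therefore
$$
\inf P\le\theta C+(1-\theta)\big(g(S_l)+f(W)\big).
$$
Letting $l\to\infty$ and then $\theta\to0$ gives $\inf P\le D(A)$. The remaining claims follow from (3) applied to pairs with residual zero. ∎

If closedness and (Q) are both dropped, the recovery rule can fail. Take $d=1$, $m=3$, $n=2$, $x_1=x_2=1$ and $y_1=y_2=3$, with
$$
\phi_1(z)=\begin{cases}0&z_1>0,\\(z_2-1)^2&z_1=0,\\+\infty&z_1<0,\end{cases}
\qquad
\phi_2(z)=\begin{cases}0&z_1\le0,\\+\infty&z_1>0.\end{cases}
$$
Both losses are convex and ignore $z_3$, so they are $3$-compatible. Taking $W=0$, $s_1=\varepsilon e_1$, $s_2=0$ in (1) and letting $\varepsilon\downarrow0$ shows that $D\le0=D(0)$. Thus $A=0$ is a dual maximizer. But $W=0$ does not minimize $P$, which decreases when $w_2$ is slightly increased.

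### 3.3 Relation to Earlier Proofs

**The dual objective.** In [7], the conjugate of $x\mapsto\phi(H_jx)$ with $H_j=I-\mathbf 1e_j^\top$ is found in a separate lemma. That lemma uses the orthogonal complement of $\ker H_j$, which makes it necessary to compute the pseudoinverse of $H_j$. We use the complement $\{z\mid z_j=0\}$, on which $H_j$ is the identity, so there is nothing to invert. Introducing the scores as a separate variable, as in (1), is standard ([2], § 5.7).

**Strong duality and recovery.** These are quoted in [7, 15, 16]. The proof in [1] constructs a subgradient of a perturbed optimal value function, using the existence theorem for subgradients. The recovery rule is then extracted from the equality case of the Fenchel–Young inequality. Here both conclusions come from (4), and the only existence principle used is that a lower semicontinuous function attains its minimum on a compact set.

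**The multiplier step.** Lemma 1 is classical in substance. The update $A\mapsto A+R$ is due to Hestenes [4] and Powell [11]. Rockafellar [13, 14] developed its convex theory, including dual ascent, primal recovery from an optimal multiplier, and the interpretation as a proximal step on the dual. The comparison along a segment is the usual argument for Moreau's characterization of proximal points [10]. Using a quadratic penalty to prove a multiplier rule is also an old idea; see McShane [9]. Our contribution is to combine a single multiplier step with identity (2) into a complete proof of the theorem.

## 4 Application to the Top-k Hinge Loss

For real-valued losses, compatibility served only to identify the infimum over $z_i$ in (2). The same proof therefore gives the following statement.

**Proposition 2.** *Theorem 1 holds for all convex $\phi_i:\mathbb R^m\to\mathbb R$, compatible or not, once $\phi_i^*(b)$ is replaced by $\sup\{\langle b,z\rangle-\phi_i(z)\mid z_{y_i}=0\}$.*

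This form is the one needed for the top-$k$ hinge loss
$$
\ell_k(z)=\max\Big\{0,\ \frac1k\sum_{j=1}^k(z+c)_{[j]}\Big\},\qquad c=\mathbf 1-e_y,
$$
where $y$ is the true label and $[j]$ indexes the $j$-th largest coordinate. Proposition 3 of [7] asserts that $\ell_k$ is $y$-compatible, but Kato and coauthors [5, 6, 17] found that the resulting dual problem is incorrect.

Indeed, compatibility fails for $2\le k<m$. Let $b$ equal $1/k$ on a set of $k-1$ labels other than $y$, and $0$ elsewhere. If $z_y=0$, then
$$
\ell_k(z)\ge\langle b+e_y/k,\,z+c\rangle=\langle b,z+c\rangle ,
$$
so the restricted supremum in Definition 1 is finite. Now let $z+c$ equal $t>0$ on the support of $b$ and $-(k-1)t$ elsewhere. Then $\ell_k(z)=0$, while $\langle b,z\rangle\to\infty$ as $t\to\infty$. Hence $\ell_k^*(b)=+\infty$.

This affects only the application of Theorem 1, not its validity. Proposition 2 applies to $\ell_k$ as defined. If the $y$-th coordinate is deleted before sorting, the loss no longer depends on $z_y$. It is then $y$-compatible, and Theorem 1 applies as stated.

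## 5 Conclusion

We proved the duality theorem of [7] from one identity for the Lagrangian and one multiplier step. The identity (2) gives the dual objective, and the chain (4) gives both the recovery rule and a zero duality gap. The proof also isolates the role of compatibility, and so extends to every real-valued convex loss of the score differences.
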